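\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{de}[teo]{Definition}
\newtheorem{con}[teo]{Condition}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Chaotic and non-chaotic equilibria of consistent Balls into Bins dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{General Repeated Balls into Bins} process every non-empty bin releases one ball at each time step, and the released balls are reassigned together by a symmetric random rule.
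We study its invariant measures when the number of balls is proportional to the number $L$ of bins.
We consider the rules which are consistent under the deletion of a random ball, leaving out those that are asymptotically Fermi-Dirac at density at least one.
Along sequences whose parameters converge, we give a necessary and sufficient condition for the equilibrium to be chaotic and we identify the limit, which may lose a positive fraction of the mass.
If the rule is chaotic at rate $1/L$ and two balls collide with probability of order $1/L$, we also determine all the non-chaotic limits.
They are mixtures of product measures, governed by a storage process driven by the multiple collisions of the coalescent associated with the rule.
In this class the equilibrium is chaotic if and only if that coalescent is Kingman's.
\end{abstract}

\section{Introduction}

Interacting particle systems with parallel updates are seldom reversible, and their invariant measures are seldom known.
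Their large scale behaviour is therefore studied through \emph{propagation of chaos}: on a fixed time interval the components become independent and follow a nonlinear dynamics.
See \cite{Sz} for the general theory and \cite{An:DP:Fi} for systems with simultaneous jumps.
One would like to read the equilibrium of the large system from the fixed points of this dynamics.
With parallel updates there is a specific reason for doubt.
A single step can move a positive fraction of the particles in a correlated way, so that steps too rare to be seen in a fixed time interval may still shape the invariant measure.

We study this question for the \emph{General Repeated Balls into Bins} (GRBB) process of Cancrini and Posta \cite{Ca:Po}.
There are $N$ balls and $L$ bins.
At each step one ball leaves every non-empty bin, and these balls are reassigned according to a joint law, the \emph{rule}, which is symmetric in the bins.
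The process can be seen as a closed network of synchronous servers with correlated routing.
Independent routing gives the Repeated Balls into Bins process of \cite{Be}, whose finite time chaos, mixing time and maximum load are studied in \cite{Ca:Po:0}, \cite{Ca:Po:1} and \cite{Lo:Sa}.
For continuous time networks with independent routing, asymptotic independence at equilibrium is known as the \emph{Poisson hypothesis}, see \cite{St,Ry:Sh}.
For general rules, \cite{Ca:Po} proves propagation of chaos on finite time intervals when the rule is itself chaotic at rate $1/L$ and its limit depends in a Lipschitz way on the empirical measure.
That paper leaves open what happens at equilibrium and uniformly in time.

We work with \emph{consistent} rules, those for which $K-1$ balls are reassigned as $K$ balls with a random one deleted.
This is the finite volume form of the thinning condition of \cite{Ca:Po}, and all the examples of that paper have it.
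A consistent rule is determined by the occupation vector $V$ that it produces from $L$ balls.
We let $N/L\to r\in(0,+\infty)$ and pass to sequences along which the parameters of the rule converge.
We leave out the case in which $r\geq1$ and the rule is asymptotically Fermi-Dirac.
If $\EE(V_1^2)$ diverges, almost all the bins are empty at equilibrium.
If it stays bounded, our results are the following.

Theorem~\ref{teo:cri} states that the equilibrium is chaotic if and only if
\begin{equation*}
\int_0^{\infty}\Var\Big(\frac1L\sum_{x=1}^L(V_x-z)_+\Big)\,dz\longrightarrow0 .
\end{equation*}
The limit is then a fixed point of the nonlinear dynamics, but its density can be smaller than $r$.
As in the condensation of zero range processes \cite{Gr}, the missing mass sits in a vanishing fraction of the bins.
Here, however, the loss occurs at all densities or at none.

Theorem~\ref{teo:mai} describes what replaces chaos, for rules which are chaotic at rate $1/L$.
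The fraction of non-empty bins remains random, and given this fraction the bins are asymptotically independent.
Its law is the long time law of an explicit \emph{storage process}, in which macroscopic piles of balls are created at Poisson times and then drained.
The vector $V$ can also be read as the offspring vector of a Cannings population model \cite{Can}, and the parameters of the storage process are those of the M\"ohle-Sagitov classification of genealogies \cite{Mo:Sa}.
In particular the hypotheses of \cite{Ca:Po} do not imply chaos at equilibrium.
As a by-product, for chaotic rules, chaos propagates uniformly in time if and only if $V_1^2$ is uniformly integrable (Theorem~\ref{teo:uni}).

The main difficulty is that piles of all sizes between $1$ and $L$ may coexist, and a pile of size $k$ lives for a time of order $k$.
Errors of order $o(1)$ per step cannot be summed over such times.
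We use instead the conservation of mass.
When time is measured by the cumulated fraction of empty bins, all piles drain at unit speed, and conservation of mass becomes a nonlinear Volterra equation whose error does not accumulate.
We invert this equation with a constant which depends only on the integral of its kernel, however the kernel is spread over the scales (Lemma~\ref{le:vol}).
The proof of that lemma adapts the coupling of renewal processes, see \cite{Pi}.
We also use the annihilation of discrepancies, in the spirit of \cite{Mo:Pr}, and Poisson embedding as in \cite{Br:Ma}.

Section~\ref{sec:con} contains the definitions and the two main theorems, which are proved in Section~\ref{sec:pro}.
In Section~\ref{sec:app} we apply them to the classical occupancy models and to some perturbations of these.
The last section deals with the long time behaviour of the nonlinear process.

\section{Construction and main results}
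\label{sec:con}

We write $\mathcal P(\integer_+)$ for the probability measures on the non-negative integers, $\Vert\cdot\Vert$ for the total variation distance and $\cW$ for the Wasserstein-one distance.
The topology is that of total variation unless otherwise stated.
For $\xi\in\integer_+^L$ we put
\begin{equation*}
\rho_L(\xi):=\frac1L\sum_{x=1}^L\delta_{\xi_x},\qquad w_x(\xi):=\ind(\xi_x>0).
\end{equation*}
Limits are taken as $L\to+\infty$.
The letter $C$ denotes positive constants which do not depend on $L$ and may change from line to line.

\subsection{Chaos at equilibrium}

\begin{de}
A \emph{consistent rule} on $L$ bins is an exchangeable random vector $V\in\integer_+^L$ with $\sum_xV_x=L$.
The associated GRBB process $(\eta(t))_{t\geq0}$ with $N$ balls is the following Markov chain.
At time $t$ draw an independent copy $V(t)$ of $V$, give $V_x(t)$ \emph{slots} to bin $x$, and put the $L$ slots in uniformly random order.
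If $\eta(t)$ has $K$ non-empty bins, let $B_x(t)$ be the number of slots of bin $x$ among the first $K$.
Then
\begin{equation*}
\eta(t+1):=\eta(t)-w(\eta(t))+B(t).
\end{equation*}
\end{de}

We put $Q_L(t):=\rho_L(\eta(t))$ and we call $u_t:=K/L$ the \emph{activity}.
For each $L$ let $\nu_L$ be any invariant probability measure of the chain, and let $Q_L$ and $u^L$ be the empirical measure and the activity under $\nu_L$.
We say that \emph{the equilibrium is chaotic} if $Q_L$ converges in probability to a deterministic limit.
For symmetric $\nu_L$ this is the usual asymptotic independence of the bins \cite{Sz}.
In the same way \emph{the rule is chaotic} if $\rho_L(V)$ converges in probability to a deterministic limit.

Define $\gamma_L:=\EE[V_1(V_1-1)]$, so that two given balls are sent to the same bin with probability $\gamma_L/(L-1)$.
The next condition is assumed throughout.

\begin{con}
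\label{con:1}
$N/L\to r\in(0,+\infty)$, $\gamma_L\to\gamma\in[0,+\infty]$ and the law of $V_1$ converges to some $\omega\in\mathcal P(\integer_+)$.
Furthermore $r<1$ or $\omega\neq\delta_1$.
\end{con}

Since $\EE(V_1)=1$, the limits $\gamma$ and $\omega$ always exist along subsequences.
The last requirement excludes the neighbourhood of the Fermi-Dirac rule with more balls than bins, which has blocked configurations.

For $q,\omega'\in\mathcal P(\integer_+)$ let $F(q,\omega')$ be the law of $(\eta-1)_++B$, where $\eta\sim q$ and $B$ is an independent binomial variable whose number of trials has law $\omega'$ and whose success probability is $1-q(\{0\})$.
We write $F(q):=F(q,\omega)$.
The law of the \emph{nonlinear process} of \cite{Ca:Po} evolves by $Q(t+1)=F(Q(t))$.

Assume that $\gamma<+\infty$.
Then $\omega$ has mean one, so $F$ preserves the mean, and
\begin{equation*}
\sigma:=\sum_{j}j(j-1)\,\omega(\{j\})\leq\gamma .
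\end{equation*}
Observe that $\sigma=0$ if and only if $\omega=\delta_1$.
For $a\geq\sigma$ define
\begin{equation*}
m_a(u):=u+\frac{a\,u^2}{2(1-u)},\qquad u\in[0,1).
\end{equation*}
Let $U_a$ be the inverse of $m_a$ on $[0,r]$, extended by $0$ to negative arguments.
Since $m_a'\geq1$, the function $U_a$ is 1-Lipschitz.
It takes values in $[0,u^*]$, where
\begin{equation*}
u^*:=U_\sigma(r)<1 .
\end{equation*}
For $u\in[0,1)$ consider the G/D/1 queue $\eta\mapsto(\eta-1)_++B$ whose arrivals $B$ are obtained by thinning $\omega$ with probability $u$.
It has a unique invariant law $\pi_u$, which attracts every initial law and is continuous in $u$.
Moreover $\pi_u(\{0\})=1-u$ and $\pi_u$ has mean $m_\sigma(u)$, see for example \cite[Section~4]{Ca:Po}.
In particular $F(\pi_u)=\pi_u$.

Finally we define
\begin{equation}
\label{eq:R}
R(z):=\frac1L\sum_{x=1}^L(V_x-z)_+=1-z+\frac1L\sum_{x=1}^L(z-V_x)_+,
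\qquad
\Delta_L:=\int_0^\infty\Var(R(z))\,dz .
\end{equation}

\begin{teo}
\label{teo:cri}
Consider consistent rules satisfying Condition~\ref{con:1}.
\begin{enumerate}
\item If $\gamma=+\infty$ then $Q_L\to\delta_0$ in probability, and $\gamma_L\EE[(u^L)^2]\to2r$.
\item If $\gamma<+\infty$ the equilibrium is chaotic if and only if $\Delta_L\to0$.
In this case $Q_L\to\pi_u$ in probability, with $u=U_\gamma(r)$.
\end{enumerate}
\end{teo}

\begin{re}
\label{re:ui}
In the second case the limit has mean $r-(\gamma-\sigma)u^2/(2(1-u))$.
Thus mass is lost exactly when $\gamma>\sigma$, that is when $V_1^2$ is not uniformly integrable.
We will often use that $R$ is non-increasing and that
\begin{equation}
\label{eq:R1}
0\leq R(z)\leq1,\qquad \EE R(z)\leq\frac{\EE(V_1^2)}{4z},\qquad \int_{z}^\infty\EE R(y)\,dy=\frac12\EE[(V_1-z)_+^2].
\end{equation}
By \eqref{eq:R} the rule is chaotic if and only if $\Var(R(z))\to0$ for every $z$.
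Since $R$ is 1-Lipschitz, this is the case when $\Delta_L\to0$.
Conversely, as $\Var R\leq\EE R$, a chaotic rule with $\gamma=\sigma$ satisfies $\Delta_L\to0$.
\end{re}

\subsection{Non-chaotic equilibria}

We now assume that the rule is chaotic at rate $1/L$.

\begin{con}
\label{con:2}
$\gamma<+\infty$ and, for every $j\in\integer_+$, $\sup_L L\Var\big(\rho_L(V)(\{j\})\big)<+\infty$.
\end{con}

The variance bound holds if the law of $(V_1,V_2)$ is within total variation distance $C/L$ of $\omega\otimes\omega$.
It therefore follows from the chaotic condition of \cite{Ca:Po}.

Let $\cS:=\{y=(y_1,y_2,\dots)\colon y_1\geq y_2\geq\dots\geq0,\ \sum_jy_j\leq1\}$, which is compact in the product topology.
Let $V^\downarrow$ be the decreasing rearrangement of $V$.
Since $L\EE\sum_x(V_x/L)^2=\EE(V_1^2)$ is bounded, along subsequences
\begin{equation}
\label{eq:La}
L\,\PP(V^\downarrow/L\in\cdot\,)\longrightarrow\Lambda\qquad\text{vaguely on }\cS\setminus\{0\}.
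\end{equation}
Then for $k\geq1$, and for every $\epsilon>0$ outside a countable set,
\begin{equation}
\label{eq:mom}
L^{2-k}\,\EE(V_1^k;V_1>\epsilon L)\longrightarrow\int\sum_jy_j^k\,\ind(y_j>\epsilon)\,\Lambda(dy).
\end{equation}
Taking $k=2$ we see that
\begin{equation}
\label{eq:a}
a:=\gamma-\int\sum_jy_j^2\,\Lambda(dy)\in[\sigma,\gamma].
\end{equation}

\begin{de}
\label{de:sto}
Let $\cN$ be a Poisson measure on $(0,+\infty)\times\cS$ with intensity $ds\,\Lambda(dy)$, with respect to some filtration.
For a predictable process $u$ with values in $[0,u^*]$ put
\begin{equation*}
Z[u](t):=\sum_{(s,y)\in\cN,\ s<t}\ \sum_j\Big(u(s)y_j-\int_s^t(1-u(s'))\,ds'\Big)_+ .
\end{equation*}
We call $u$ a \emph{storage process} with parameters $(r,a,\Lambda)$ if almost surely
\begin{equation*}
u(t)=U_a\big(r-Z[u](t)\big)\qquad\text{for almost every }t .
\end{equation*}
\end{de}

One unit of time corresponds here to $L$ steps.
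A point $(s,y)$ creates piles of $u(s)y_jL$ balls, every pile drains at speed $1-u$, and the activity is determined by the mass left outside the piles.

\begin{teo}
\label{teo:mai}
Consider consistent rules satisfying Conditions~\ref{con:1} and~\ref{con:2}.
\begin{enumerate}
\item The equilibrium is chaotic if and only if $\EE(V_1^3)=o(L)$.
\item Assume also \eqref{eq:La} and define $a$ by \eqref{eq:a}.
The storage process with parameters $(r,a,\Lambda)$ exists and is unique in law, and the weak limit
\begin{equation*}
\kappa:=\lim_{T\to+\infty}\frac1T\int_0^T\PP(u(t)\in\cdot\,)\,dt
\end{equation*}
exists.
The empirical measure $Q_L$ converges in law to $\pi_u$, where $u$ is random with law $\kappa$.
The measure $\kappa$ is a Dirac mass if and only if $\Lambda=0$.
\end{enumerate}
\end{teo}

\begin{re}
Assume $\gamma>0$ and consider the population of $L$ individuals in which individual $x$ has $V_x$ children.
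On the time scale $L$ its genealogy converges to Kingman's coalescent if and only if $\EE(V_1^3)=o(L)$ \cite{Mo,Mo:Sa}.
Under \eqref{eq:La} it converges to the coalescent with simultaneous multiple collisions with measure $\Xi(dy)=a\,\delta_0(dy)+\sum_jy_j^2\,\Lambda(dy)$ \cite{Mo:Sa,Sc}.
So the limiting law $\kappa$ of the activity depends only on $r$ and $\Xi$, and not on $\omega$.
These facts about genealogies are not used in the proofs.
When Condition~\ref{con:2} fails, Theorem~\ref{teo:cri} still decides whether chaos holds, but we do not identify the non-chaotic limits.
\end{re}

\section{Mass balance and proofs of the main results}
\label{sec:pro}

We write $\zeta_x:=(\eta_x-1)_+$ and we denote by $\mathcal F_t$ the history up to the configuration $\eta(t)$.
Given $\mathcal F_t$ the vector $B(t)$ is exchangeable and has a fixed sum, so its coordinates have non-positive covariances.
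Given also $V(t)$, the variable $B_x(t)\leq V_x(t)$ is hypergeometric, with mean $u_tV_x(t)$ and variance at most $V_x(t)$.
Furthermore
\begin{equation}
\label{eq:B}
\EE(B_x(t)|\mathcal F_t)=u_t,\qquad \EE[B_x(t)(B_x(t)-1)|\mathcal F_t]=\gamma_L\,\frac{u_t(Lu_t-1)}{L-1}.
\end{equation}
Expanding $\sum_x(\zeta_x+B_x)^2$ and using the invariance of $\EE\sum_x\eta_x^2$ under $\nu_L$, we obtain
\begin{equation}
\label{eq:PK}
2\EE\Big[\Big(\frac NL-u^L\Big)(1-u^L)\Big]=\gamma_L\EE\Big[\frac{u^L(Lu^L-1)}{L-1}\Big].
\end{equation}
Until the proof of Theorem~\ref{teo:cri} we assume that $\gamma<+\infty$.

\subsection{Coupling and local equilibrium}

The first lemma shows that the activity forgets the initial condition in a time of order $L$.

\begin{lemma}
\label{le:cou}
Run two GRBB processes $\eta,\eta'$ with $N$ balls, using the same slots in the same order.
Then $\sum_x|\eta_x(t)-\eta'_x(t)|$ is non-increasing and
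\begin{equation*}
\sum_{t\geq0}\EE|u_t-u'_t|\leq(1+\gamma_L)N .
\end{equation*}
\end{lemma}

\begin{proof}
Consider one step and assume that the numbers of non-empty bins satisfy $K\leq K'$.
Then $B\leq B'$ and $\sum_x(B'_x-B_x)=K'-K\leq\sum_x|w_x(\eta)-w_x(\eta')|$.
Since $|\eta_x-\eta'_x|=|\zeta_x-\zeta'_x|+|w_x(\eta)-w_x(\eta')|$, the distance does not increase.

If $K<K'$ then $\sum_x(\zeta_x-\zeta'_x)=K'-K>0$, so we can choose a bin $x$ with $\zeta_x>\zeta'_x$.
The distance drops by at least $2$ if $J:=B'_x-B_x$ is positive.
Put $\delta:=(K'-K)/L$.
As in \eqref{eq:B}, $J$ has conditional mean $\delta$ and conditional second moment at most $(1+\gamma_L)\delta$.
By the Cauchy-Schwarz inequality $J>0$ with conditional probability at least $\delta/(1+\gamma_L)$.
The initial distance is at most $2N$, and the bound follows.
\end{proof}

\begin{lemma}
\label{le:one}
Uniformly in the law of $\eta(t)$,
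\begin{equation*}
\EE\big\Vert Q_L(t+1)-F\big(Q_L(t),\rho_L(V(t))\big)\big\Vert\to0 .
\end{equation*}
\end{lemma}

\begin{proof}
Condition on $\eta(t)$ and $\rho_L(V(t))$, and fix $x\neq x'$.
The pair $(V_x,V_{x'})$ is within total variation distance $1/L$ of two independent samples of $\rho_L(V(t))$, and $V_x+V_{x'}>k$ with probability at most $2/k$.
The occupation variables of at most $k$ given slots are within distance $k^2/L$ of independent Bernoulli variables with parameter $u_t$.
So $(B_x,B_{x'})$ is within distance $o(1)$ of two independent thinned samples.
Hence $Q_L(t+1)(\{j\})$ has conditional variance $o(1)$, and its conditional mean is the stated one up to $o(1)$.
Both measures have mean $N/L$, so convergence for each $j$ gives convergence in total variation.
\end{proof}

We put $b:=1-u^*>0$ and $\bar u_t:=u_t\wedge u^*$.

\begin{lemma}
\label{le:loc}
Every $F$-invariant probability measure on the set of laws with mean at most $r$ is concentrated on $\{\pi_u\colon u\leq u^*\}$.
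If the rule is chaotic and $n=n_L\to+\infty$ then, for any initial conditions,
\begin{equation}
\label{eq:loc}
\frac1n\sum_{t\leq n/b}\EE\Vert Q_L(t)-\pi_{\bar u_t}\Vert\to0,
\qquad\text{and in particular}\qquad
\frac1n\sum_{t\leq n/b}\EE(u_t-\bar u_t)\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q,q'$ have finite means and activities $u\leq u'$.
Take an optimal coupling $(\eta,\eta')$ and, independently, nested thinnings $B\leq B'$ of a sample of $\omega$.
Since $\EE(B'-B)=u'-u$, the computation of Lemma~\ref{le:cou} gives
\begin{equation}
\label{eq:W}
\cW(F(q),F(q'))\leq\cW(q,q').
\end{equation}
If the means are equal and $u<u'$, the independent events $\{\zeta>\zeta'\}$ and $\{B'>B\}$ have positive probability, and the inequality is strict.

Let $Q$ be a random measure with $F$-invariant law and with mean $m\leq r$.
Put $u:=U_\sigma(m)$.
The map $F$ preserves $m$, so $\cW(F(Q),\pi_u)$ and $\cW(Q,\pi_u)$ have the same law.
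By \eqref{eq:W} they are almost surely equal, so $Q$ has activity $u$.
By invariance the same holds for all the iterates $F^k(Q)$.
These are then the laws of a G/D/1 queue with fixed arrival law, and they converge to $\pi_u$.
The law of $\Vert F^k(Q)-\pi_u\Vert$ does not depend on $k$, hence $Q=\pi_u$.

Now choose $t\leq n/b$ uniformly at random.
The measures $Q_L(t)$ lie in a compact set, and the laws of $Q_L(t)$ and $Q_L(t+1)$ differ by $O(1/n)$.
By Lemma~\ref{le:one} and the continuity of $F$, every limit law is $F$-invariant.
It is carried by measures with mean at most $r$, so the first part gives \eqref{eq:loc}.
\end{proof}

\subsection{The mass balance equation}
\label{sec:bal}

In this subsection the rule is chaotic, and $n=n_L\to+\infty$ is such that
\begin{equation}
\label{eq:ini}
\EE\Big[\frac1L\sum_x\eta_x(0)^2\Big]=o(n).
\end{equation}
We choose $M=M_L\in[2,\sqrt L]$ tending to infinity so slowly that
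\begin{gather}
\frac1n\sum_{t\leq n/b}\EE\Big|\frac1L\sum_x\big(\eta_x(t)\wedge M\big)-m_\sigma(\bar u_t)\Big|\to0,\label{eq:M1}\\
\sup_{u\in[0,1]}\big|\EE[(uV_1-M)_+^2]-(\gamma-\sigma)u^2\big|\to0,\qquad
\int_0^{M^2}\Var(R(z))\,dz\to0.\label{eq:M2}
\end{gather}
This is possible because each quantity vanishes when first $L\to+\infty$ and then $M\to+\infty$.
For the first one use \eqref{eq:loc} and Dini's theorem.
For the second one observe that $u^2j^2-(uj-M)_+^2$ grows linearly in $j$, so its expectation converges to that under $\omega$, uniformly in $u$.
For the third one use Remark~\ref{re:ui}.

We introduce the clock and the time changed activity
\begin{equation*}
\theta_t:=\sum_{s<t}(1-\bar u_s),\qquad v(\theta):=\bar u_t\quad\text{for }\theta\in[\theta_t,\theta_{t+1}).
\end{equation*}
The increments of the clock lie in $[b,1]$, and $\theta_{t+1}$ is $\mathcal F_t$-measurable.
For random functions on $[0,n]$ we write $f\approx f'$ if $n^{-1}\EE\int_0^n|f-f'|\,d\theta\to0$.

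Fix a threshold $\ell=\ell_L$.
We split $R_s(u,z):=L^{-1}\sum_x(uV_x(s)-z)_+$ as $R^\leq_s(u,z)+R_s^>(u,z)$, according to whether $V_x(s)\leq\ell$ or $V_x(s)>\ell$.
For deterministic $u,z$ let $k(u,z)$ and $d(u,z)$ be the mean and the variance of $R^\leq_s(u,z)$.
With $z_s:=M+\theta-\theta_s$, define
\begin{equation*}
X(\theta):=\sum_{s\colon\theta_{s+1}\leq\theta}R^>_s(\bar u_s,z_{s+1}),
\qquad
Y(\theta):=\sum_{s\colon\theta_{s+1}\leq\theta}\big[R^\leq_s(\bar u_s,z_{s+1})-k(\bar u_s,z_{s+1})\big].
\end{equation*}
For fixed $\theta$, $Y(\theta)$ is a sum of martingale differences.
Hence
\begin{equation}
\label{eq:Y}
\int_0^n\EE[Y(\theta)^2]\,d\theta=\EE\sum_{s\colon\theta_{s+1}\leq n}\int_M^{M+n-\theta_{s+1}}d(\bar u_s,z)\,dz .
\end{equation}
Finally, for measurable $f\colon[0,n]\to[0,u^*]$, put
\begin{equation*}
A[f](\theta):=m_\sigma(f(\theta))+\int_0^\theta g(f(s),\theta-s)\,ds,
\qquad
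g(u,z):=\frac{k(u,M+z)}{1-u}.
\end{equation*}
The kernel $g$ vanishes for $z\geq\ell$, and
\begin{equation}
\label{eq:g}
\int_0^\infty g(u,z)\,dz=\frac{\EE[(uV_1-M)_+^2;V_1\leq\ell]}{2(1-u)}.
\end{equation}

\begin{lemma}
\label{le:bal}
$A[v]+X+Y\approx r$.
\end{lemma}

\begin{proof}
Let $S_t(z):=L^{-1}\sum_x(\eta_x(t)-z)_+$.
For $z\geq M$ define $E_s(z)$ by
\begin{equation}
\label{eq:S}
S_{s+1}(z)=S_s(z+1-\bar u_s)+R_s(\bar u_s,z)+D_s(z)+E_s(z),
\end{equation}
where $D_s(z):=L^{-1}\sum_x\ind(\zeta_x(s)>z)(B_x(s)-u_s)$.
Given $\mathcal F_s$, the variable $D_s(z)$ is centred.
As the covariances of $B(s)$ are non-positive,
\begin{equation}
\label{eq:D}
\int_M^\infty\EE[D_s(z)^2|\mathcal F_s]\,dz\leq\frac{\EE(V_1^2)}{L^2}\sum_x\zeta_x(s)\leq\frac CL .
\end{equation}
We claim that
\begin{equation}
\label{eq:E}
\int_M^\infty\EE\big(|E_s(z)|\,\big|\,\mathcal F_s\big)\,dz\leq C\big(M^{-1/2}+u_s-\bar u_s\big).
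\end{equation}
Consider one bin and drop the indices.
For $c\geq0$ put
\begin{equation*}
\psi(c):=(\zeta+c-z)_+-(\zeta-z)_+-c\,\ind(\zeta>z)=(\zeta+c-z)_+\ind(\zeta\leq z).
\end{equation*}
Since $z\geq1$ we have $(\eta-z-1+\bar u)_+=(\zeta+\bar u-z)_+$.
So $E_s(z)$ is the average over the bins of
\begin{equation*}
(u-\bar u)\ind(\zeta>z)-\psi(\bar u)+\big[\psi(B)-(B-z)_+\big]+\big[(B-z)_+-(\bar uV-z)_+\big].
\end{equation*}
We integrate the absolute values of these four terms over $z\geq M$.
The first gives at most $(u-\bar u)\zeta$.
The second gives at most $\ind(\zeta>M/2)\leq2\zeta/M$.
The third gives at most $B^2$ if $\zeta>M/2$, and at most $\zeta(B-M/2)_+$ otherwise, so in both cases at most $2\zeta B^2/M$.
The fourth gives at most $|B-\bar uV|\,V\ind(V>M)$, whose conditional expectation is bounded by $(M^{-1/2}+u-\bar u)\EE(V_1^2)$.
Since $\sum_x\zeta_x\leq N$, the bound \eqref{eq:E} follows.

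Let $\theta\in[\theta_t,\theta_{t+1})$.
We apply \eqref{eq:S} with $z=z_{s+1}$ for each $s<t$.
As $z_{s+1}+1-\bar u_s=z_s$, the sum telescopes:
\begin{equation}
\label{eq:tel}
S_t(z_t)=S_0(M+\theta)+X(\theta)+Y(\theta)+\sum_{s\colon\theta_{s+1}\leq\theta}\big[k(\bar u_s,z_{s+1})+D_s(z_{s+1})+E_s(z_{s+1})\big].
\end{equation}
For $\theta\leq n$ at most $n/b$ steps are involved.
Since $z_t\in[M,M+1)$, the left hand side differs by at most $C/M$ from $S_t(M)=N/L-L^{-1}\sum_x(\eta_x(t)\wedge M)$.
By \eqref{eq:M1} it is $\approx r-m_\sigma(v)$.
The term $S_0(M+\theta)$ is $\approx0$ by \eqref{eq:ini}.
The sum of the $E_s$ is $\approx0$ by \eqref{eq:E} and \eqref{eq:loc}.
For fixed $\theta$ the $D_s$ are martingale differences, so by \eqref{eq:D} the second moment of their sum has integral at most $Cn/L$, and this sum is $\approx0$ too.

It remains to compare the sum of the $k(\bar u_s,z_{s+1})$ with the integral in $A[v]$.
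Put $\phi_s(z):=k(\bar u_s,M+z)\ind(z\geq0)$.
Step $s$ contributes $\phi_s(\theta-\theta_{s+1})$ to the sum.
To the integral it contributes the average of $\phi_s(\theta-\theta')$ over $\theta'\in[\theta_s,\theta_{s+1})$.
The $L^1(d\theta)$ distance between the two is at most the total variation of $\phi_s$, which is at most $2\EE R(M)\leq C/M$.
\end{proof}

\subsection{Inversion of the mass balance}

The point of the next lemma is that its constant depends only on the integral of $\bar H$.

\begin{lemma}
\label{le:vol}
Let $\bar H$ be bounded, non-increasing and right continuous on $[0,+\infty)$, with integral $\beta\in(0,+\infty)$.
Let $H(s,z)$ be measurable, continuous and non-increasing in $z$, with $0\leq H(s,z)\leq\bar H(z)$.
If $f,h\in L^1[0,n]$ satisfy
\begin{equation}
\label{eq:vol}
f(t)+\int_0^tH(s,t-s)f(s)\,ds=h(t),
\end{equation}
then $\int_0^n|f|\leq e^\beta\int_0^n|h|$.
\end{lemma}

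\begin{proof}
The kernel is bounded, so \eqref{eq:vol} defines a bounded linear map $h\mapsto f$ of $L^1[0,n]$.
By linearity and density it is enough to consider $h=\ind_{[s_0,s_1)}$.

Take a Poisson process of unit intensity on $[0,n]\times(0,+\infty)$.
Attach to each point $(s,y)$ the open interval with left end $s$ and length $\sup\{z\colon H(s,z)>y\}$, where $\sup\emptyset:=0$.
Only finitely many intervals are non-empty.
A walker starts at $s_0$ and moves to the right.
Whenever it reaches the left end of an interval it jumps to the right end.
Let $p(s_0,t)$ be the probability that it visits $t$, so that $p(s_0,t)=0$ for $t<s_0$.
The walker misses $t\geq s_0$ if and only if it makes a jump, necessarily unique, over $t$.
Whether it reaches $s$ depends only on the intervals born before $s$.
Therefore
\begin{equation*}
1-p(s_0,t)=\int_{s_0}^tp(s_0,s)H(s,t-s)\,ds,\qquad t\geq s_0 .
\end{equation*}
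Thus the solution of \eqref{eq:vol} for $h=\ind_{[s_0,s_1)}$ is $f=p(s_0,\cdot)-p(s_1,\cdot)$.

Let $\tau$ be the first point of $[s_1,+\infty)$ which is not covered by an interval born after $s_0$.
The walkers started at $s_0$ and $s_1$ both visit $\tau$, and they coincide from there on.
Hence $\int_0^n|f|\leq\EE(\tau)-s_0$.
Replacing $H$ by $\bar H$, and continuing the Poisson process beyond $n$, can only increase $\tau$.
The new intervals are the service periods of an M/G/$\infty$ queue which is empty at time $s_0$, with arrival rate $\lambda:=\bar H(0)$ and mean service time $\beta/\lambda$.
The busy periods of this queue have mean $(e^\beta-1)/\lambda$, see \cite{Ta}.
Now $\tau-s_1$ is at most the total length of the busy periods which begin in $[s_0,s_1]$, and their expected number is at most $\lambda(s_1-s_0)$.
So $\EE(\tau)-s_0\leq e^\beta(s_1-s_0)$.
\end{proof}

We apply the lemma to the operator $A$.
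For almost every $u\leq u^*$
\begin{equation*}
\partial_ug(u,z)=\frac{k(u,M+z)}{(1-u)^2}+\frac{\EE(V_1;\,uV_1>M+z,\,V_1\leq\ell)}{1-u}.
\end{equation*}
This is non-negative, non-increasing in $z$, and bounded by
\begin{equation*}
\bar H(z):=2b^{-2}\EE(V_1;V_1>z),\qquad\text{where}\qquad\int_0^\infty\bar H=2b^{-2}\EE(V_1^2)\leq C .
\end{equation*}
Given $v',v''\colon[0,n]\to[0,u^*]$ take $f:=m_\sigma(v')-m_\sigma(v'')$ and
$H(s,z):=[g(v'(s),z)-g(v''(s),z)]/f(s)$, with $H(s,z):=0$ if $f(s)=0$.
Since $m_\sigma'\geq1$, Lemma~\ref{le:vol} applies with $h=A[v']-A[v'']$.
We obtain
\begin{equation}
\label{eq:inv}
C^{-1}\int_0^n|v'-v''|\leq\int_0^n\big|A[v']-A[v'']\big|\leq C\int_0^n|v'-v''|,
\end{equation}
the second inequality being immediate from the definition of $A$.

\begin{proof}[Proof of Theorem~\ref{teo:cri}]
Let $\gamma=+\infty$.
The left hand side of \eqref{eq:PK} is bounded, so $u^L\to0$ in probability and $Q_L\to\delta_0$.
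That side then tends to $2r$.
Since $\gamma_L\leq L-1$, we get $\gamma_L\EE[(u^L)^2]\to2r$.

Let now $\gamma<+\infty$.
We start the process from $\nu_L$ and take $n:=L^2$ and $\ell:=L$.
Then \eqref{eq:ini} holds and $X=0$.
If the rule is chaotic, \eqref{eq:g} and \eqref{eq:M2} show that for every constant $u\in[0,u^*]$
\begin{equation}
\label{eq:cst}
A[u]\approx m_\gamma(u).
\end{equation}
Moreover $R_s(u,z)=uR_s(1,z/u)$ for $u>0$, so that
\begin{equation}
\label{eq:d}
\int_M^\infty d(u,z)\,dz=u^3\int_{M/u}^\infty\Var(R(z))\,dz .
\end{equation}

Assume that $\Delta_L\to0$.
The rule is chaotic by Remark~\ref{re:ui}, and $Y\approx0$ by \eqref{eq:Y} and \eqref{eq:d}.
With $u:=U_\gamma(r)$, Lemma~\ref{le:bal} and \eqref{eq:cst} give $A[v]\approx r\approx A[u]$.
By \eqref{eq:inv} we have $v\approx u$.
Each of the first $n$ steps occupies an interval of length at least $b$ in $[0,n]$, so by stationarity $\EE|\bar u_0-u|\to0$.
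By \eqref{eq:loc}, $Q_L\to\pi_u$.

Conversely assume that $Q_L$ converges to a deterministic $\pi$, with activity $u$.
By \eqref{eq:PK}, $u>0$.
By Lemma~\ref{le:one} every limit in law $\omega'$ of $\rho_L(V)$ satisfies $F(\pi,\omega')=\pi$ almost surely.
This equation determines the generating function of $\omega'$ on $(1-u,1]$.
So $\omega'$ is deterministic, hence equal to $\omega$, and the rule is chaotic.
By \eqref{eq:loc}, $u\leq u^*$ and $v\approx u$.
Lemma~\ref{le:bal}, \eqref{eq:inv} and \eqref{eq:cst} give $Y\approx r-m_\gamma(u)$.
As $Y(\theta)$ is centred, $Y\approx0$.

The martingale differences in $Y(\theta)$ are bounded by $1$.
By \eqref{eq:R1} the sum of their conditional variances is at most $\sum_{j\geq0}\EE R(bj)\leq C$.
The Burkholder-Rosenthal inequality gives $\EE[Y(\theta)^4]\leq C$.
Together with $Y\approx0$ this implies that \eqref{eq:Y} is $o(n)$.
For $s<n/2$ and large $L$ the upper limit of integration in \eqref{eq:Y} exceeds $L$, so it can be replaced by $+\infty$.
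Since $\PP(\bar u_s\geq u/2)\to1$, we deduce from \eqref{eq:d} that
\begin{equation*}
\int_{2M/u}^\infty\Var(R(z))\,dz\to0 .
\end{equation*}
With the second part of \eqref{eq:M2} this gives $\Delta_L\to0$.
\end{proof}

\subsection{Convergence to the storage process}

The measure $\Lambda$ may be infinite, and infinite mass may enter the piles in a finite time.
The next lemma uses only that $\int\sum_jy_j^2\,\Lambda(dy)<+\infty$.

\begin{lemma}
\label{le:sto}
The storage process $u$ exists and is unique in law, as a random element of $L^1_{\rm loc}$.
For each $L$ let $\tilde u_L$ be a predictable process with values in $[0,u^*]$, on a space carrying a Poisson measure as in Definition~\ref{de:sto}.
Assume that for every $T$
\begin{equation}
\label{eq:app}
\EE\int_0^T\big|\tilde u_L(t)-U_a\big(r-Z[\tilde u_L](t)\big)\big|\,dt\to0 .
\end{equation}
Then $\EE\int_0^T\varphi(\tilde u_L(t))\,dt\to\EE\int_0^T\varphi(u(t))\,dt$ for every $T$ and every continuous $\varphi$.
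\end{lemma}

\begin{proof}
Let $\cN'$ be a Poisson measure on $(0,+\infty)\times\cS\times(0,+\infty)$ with intensity $ds\,\Lambda(dy)\,d\xi$.
For a predictable $v$ with values in $[0,u^*]$ define the predictable processes
\begin{equation*}
Z'[v](\tau):=\sum_{(s,y,\xi)\in\cN',\ s<\tau}\ind\Big(\xi\leq\frac1{1-v(s)}\Big)\sum_j\big(v(s)y_j-\tau+s\big)_+,
\qquad
\mathcal Tv:=U_a(r-Z'[v]).
\end{equation*}
Each summand is non-decreasing in $v(s)$.
Taking compensators and bounding the derivative in $v(s)$ as we did for $g$, we get
\begin{equation*}
\EE|\mathcal Tv(\tau)-\mathcal Tv'(\tau)|\leq\int_0^\tau H_\Lambda(\tau-s)\EE|v(s)-v'(s)|\,ds,
\end{equation*}
where $H_\Lambda(z):=2b^{-2}\int\sum_jy_j\ind(y_j>z)\,\Lambda(dy)$.
This function is integrable, so we can fix $\lambda>0$ with $\int_0^\infty e^{-\lambda z}H_\Lambda(z)\,dz\leq1/2$.
Then $\mathcal T$ is a contraction for the norm $|v|_\lambda:=\int_0^\infty e^{-\lambda\tau}\EE|v(\tau)|\,d\tau$.
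Its fixed point $v^\infty$ is the limit of the iterates started from $0$, so its law does not depend on the probability space.
For every $v$
\begin{equation}
\label{eq:fix}
|v-v^\infty|_\lambda\leq2\,|v-\mathcal Tv|_\lambda .
\end{equation}

We pass between $\cN$ and $\cN'$ by a time change.
We use the fact that a point measure with a deterministic compensator, continuous in time, is Poisson \cite[Theorem~II.4.8]{Ja:Sh}.
Given $\cN$ and a predictable $u$, put $\Theta(t):=\int_0^t(1-u)$ and $v:=u\circ\Theta^{-1}$.
In the time changed filtration the points $(\Theta(s),y)$ have compensator $(1-v(s))^{-1}ds\,\Lambda(dy)$.
Give each of them an independent mark $\xi$, uniform between $0$ and the current value of $1/(1-v)$.
Add the points with $\xi>1/(1-v(s))$ of an independent copy of $\cN'$.
The result is a Poisson measure $\cN'$ for which $Z[u]=Z'[v]\circ\Theta$.
If $u$ is a storage process then $v=v^\infty$.
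Since $\Theta^{-1}(\tau)=\int_0^\tau(1-v)^{-1}$, the path $v$ determines $u$, and we have uniqueness in law.
Conversely, start from $\cN'$ and $v^\infty$, keep the points with $\xi\leq1/(1-v^\infty(s))$ and undo the time change.
This yields a Poisson measure $\cN$ and a storage process.

Under \eqref{eq:app} the time changes $v_L$ of $\tilde u_L$ satisfy $|v_L-\mathcal Tv_L|_\lambda\to0$.
By \eqref{eq:fix} they converge in law to $v^\infty$ in $L^1[0,T]$.
The last claim follows because
\begin{equation*}
\int_0^T\varphi(u(t))\,dt=\int_0^T\frac{\varphi(v(\tau))}{1-v(\tau)}\,\ind\Big(\int_0^\tau\frac{ds}{1-v(s)}\leq T\Big)\,d\tau
\end{equation*}
is a bounded continuous function of $v\in L^1([0,T];[0,u^*])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:mai}]
By Condition~\ref{con:2} the rule is chaotic.
By \eqref{eq:R}, for each $z_0$ there is a constant $C(z_0)$ such that $\Var(R(z_0))\leq C(z_0)/L$.
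For $z\geq z_0$
\begin{equation*}
R(z)^2\leq R(z)R(z_0)\leq R(z)\EE R(z_0)+\tfrac12R(z)^2+\tfrac12\big(R(z_0)-\EE R(z_0)\big)^2 .
\end{equation*}
Thus $\EE[R(z)^2]\leq2\EE R(z)\EE R(z_0)+C(z_0)/L$, and by \eqref{eq:R1}
\begin{equation}
\label{eq:mes}
\int_{z_0}^{\epsilon L}\EE[R(z)^2]\,dz\leq\frac C{z_0}+C(z_0)\,\epsilon .
\end{equation}
So the sizes $z=o(L)$ do not contribute to $\Delta_L$.

\medskip
\emph{Proof of 1.}
If $\EE(V_1^3)=o(L)$ then $\int_{\epsilon L}^\infty\Var R\leq\EE(V_1^3)/(\epsilon L)\to0$.
Also $\int_0^{z_0}\Var R\to0$.
Letting $\epsilon\to0$ and then $z_0\to+\infty$ in \eqref{eq:mes} we get $\Delta_L\to0$.
Conversely assume that $\Delta_L\to0$.
By \eqref{eq:R1}, $\int_{\epsilon L}^\infty(\EE R)^2\to0$.
Keeping only the diagonal terms in $R(z)^2$ we obtain
\begin{equation*}
\frac{\EE[(V_1-\epsilon L)_+^3]}{3L}\leq\int_{\epsilon L}^\infty\EE[R(z)^2]\,dz\to0 .
\end{equation*}
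As $V_1^3\leq8(V_1-\epsilon L)_+^3+2\epsilon LV_1^2$ and $\epsilon$ is arbitrary, $\EE(V_1^3)=o(L)$.
The claim follows from Theorem~\ref{teo:cri}.

\medskip
\emph{Choice of the threshold.}
Assume \eqref{eq:La}, and let $\ell=\epsilon L$.
Let $y$ be the decreasing rearrangement of the numbers $L^{-1}V_x\ind(V_x>\ell)$.
Let $y'$ be the decreasing rearrangement of all the coordinates of all the points of $\cN$ in a time interval of length $1/L$.
We claim that we can choose $\epsilon=\epsilon_L\to0$, with $\ell\geq\sqrt L$, and a coupling of $V$ with this part of $\cN$, such that
\begin{equation}
\label{eq:ell}
\EE(V_1^2;V_1>\ell)\to\gamma-a,\qquad
\ell\,\EE(V_1;V_1>\ell)\to0,\qquad
L\EE\sum_j|y_j^2-y_j'^2|\to0 .
\end{equation}
By a diagonal argument it is enough to check these limits when first $L\to+\infty$ and then $\epsilon\to0$, outside a countable set.
The first two follow from \eqref{eq:mom} and dominated convergence.
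For the third, let $y''$ be $y'$ without its coordinates of size at most $\epsilon$.
The dropped coordinates contribute $\int\sum_jy_j^2\ind(y_j\leq\epsilon)\,\Lambda(dy)$, which vanishes with $\epsilon$.
The event that two or more points of $\cN$ enter $y''$ contributes $O(1/L)$.
Apart from this event, $y$ and $y''$ lie in the compact set $[0,1]^{\lfloor1/\epsilon\rfloor}$.
By \eqref{eq:La} their laws, multiplied by $L$ and restricted to the complement of $0$, converge weakly to the same finite measure.
They can therefore be coupled so that $\EE\sum_j|y_j^2-y_j''^2|=o(1/L)$.

We use this coupling independently at each step, pairing $V(s)$ with the restriction of $\cN$ to $I_s:=(s/L,(s+1)/L]$.
We start the GRBB process from a configuration whose loads differ by at most one, and we put $\tilde u_L(t):=\bar u_s$ for $t\in I_s$.
Consider the filtration which at time $t$ contains $\cN$ up to time $t$ and the steps $s$ with $(s+1)/L\leq t$.
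In this filtration $\cN$ is Poisson and $\tilde u_L$ is predictable.
We now prove \eqref{eq:app}.
Fix an integer $T$ and apply Section~\ref{sec:bal} with $n:=TL$, for which \eqref{eq:ini} holds.

\medskip
\emph{Piles smaller than $\ell$.}
We have $R_s^\leq(u,z)\leq R_s(1,z)\ind(z<\ell)$.
Thus \eqref{eq:Y} and \eqref{eq:mes} give $Y\approx0$.
By Lemma~\ref{le:bal}, and since $A[v]\geq0$, we have $A[v]\approx(r-X)_+$.

Put $v':=U_a(r-X)$, so that $m_a(v')=(r-X)_+$.
We have $|(uV_1-M)_+^2-u^2V_1^2|\leq2MV_1$ and $M\leq\ell$.
So \eqref{eq:g}, \eqref{eq:M2} and \eqref{eq:ell} give
\begin{equation*}
m_\sigma(u)+\int_0^\infty g(u,z)\,dz\to m_a(u)\qquad\text{uniformly in }u\in[0,u^*].
\end{equation*}
Hence for $\theta\geq\ell$
\begin{equation*}
\big|A[v'](\theta)-m_a(v'(\theta))\big|\leq o(1)+\int_0^\ell\bar H(z)\,|X(\theta-z)-X(\theta)|\,dz .
\end{equation*}
A coordinate $V_x(s)>\ell$ contributes to $X$ a function of $\theta$ with total variation at most $2V_x(s)/L$.
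Therefore, uniformly in $z\leq\ell$,
\begin{equation*}
\frac1n\EE\int_\ell^n|X(\theta-z)-X(\theta)|\,d\theta\leq C\ell\,\EE(V_1;V_1>\ell)\to0 .
\end{equation*}
The interval $[0,\ell]$ is negligible, because $\ell=o(n)$ and $A[v']$ is bounded.
So $A[v']\approx(r-X)_+\approx A[v]$, and by \eqref{eq:inv}
\begin{equation}
\label{eq:eos}
v\approx U_a(r-X).
\end{equation}

\medskip
\emph{Piles larger than $\ell$.}
Let $\Theta(t):=\int_0^t(1-\tilde u_L)$.
Then $\Theta(s/L)=\theta_s/L$, and $v(L\tau)=\tilde u_L(\Theta^{-1}(\tau))$ for almost every $\tau$.
Both $X(L\tau)$ and $Z[\tilde u_L](\Theta^{-1}(\tau))$ are, for almost every $\tau$, sums of functions of the form $(c-\tau+\tau_0)_+\ind(\tau>\tau_0)$.
In the first one, step $s$ contributes the heights $c=(\bar u_sy_j-M/L)_+$, with $\tau_0=\theta_{s+1}/L$.
In the second one it contributes the heights $c=\bar u_sy'_j$, with values of $\tau_0$ within $1/L$ of the previous one.
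The $L^1$ distance between the two contributions is at most
\begin{equation*}
\frac{M+2}L\sum_jy_j+\frac12\sum_j|y_j^2-y_j'^2| .
\end{equation*}
By \eqref{eq:ell} its expectation is $o(1/L)$.
Summing over at most $TL/b+1$ steps we get
\begin{equation*}
\EE\int_0^T\big|X(L\tau)-Z[\tilde u_L](\Theta^{-1}(\tau))\big|\,d\tau\to0 .
\end{equation*}
Since $b\leq\Theta'\leq1$, this and \eqref{eq:eos} prove \eqref{eq:app}.

\medskip
\emph{Proof of 2.}
Existence and uniqueness are in Lemma~\ref{le:sto}.
Let $\varphi$ be 1-Lipschitz.
Coupling our process with a stationary one, Lemma~\ref{le:cou} gives
\begin{equation*}
\Big|\EE\varphi(u^L)-\frac1{TL}\sum_{t<TL}\EE\varphi(u_t)\Big|\leq\frac{(1+\gamma_L)N}{TL}.
\end{equation*}
By \eqref{eq:loc} we can replace $u_t$ by $\bar u_t$.
Lemma~\ref{le:sto} then yields
\begin{equation*}
\limsup_{L\to+\infty}\Big|\EE\varphi(u^L)-\frac1T\int_0^T\EE\varphi(u(t))\,dt\Big|\leq\frac{(1+\gamma)r}T .
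\end{equation*}
The first term does not depend on $T$ and the second does not depend on $L$, so both converge, to the same limit.
Thus $\kappa$ exists and the law of $u^L$ converges to $\kappa$.
By \eqref{eq:loc} for the stationary process, $Q_L$ converges in law to $\pi_u$ with $u\sim\kappa$.
Finally $\kappa$ is a Dirac mass if and only if the equilibrium is chaotic, that is $\EE(V_1^3)=o(L)$.
By \eqref{eq:mom} with $k=3$ and the bound $\EE(V_1^3;V_1\leq\epsilon L)\leq C\epsilon L$, this is equivalent to $\Lambda=0$.
\end{proof}

\section{Classical occupancy models and their perturbations}
\label{sec:app}

\subsection{Fermi-Dirac, Maxwell-Boltzmann and Bose-Einstein statistics}

In these three models the destinations of the balls are drawn without replacement, with replacement and from a P\'olya urn respectively.
They form an exchangeable sequence, so the rules are consistent.
They are chaotic by \cite[Section~3]{Ca:Po}, and $\omega$ is $\delta_1$, the Poisson law and the geometric law with mean one.
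Two balls collide with probability $0$, $1/L$ and $2/(L+1)$, so that $\gamma=\sigma$ equals $0$, $1$ and $2$.
By Theorem~\ref{teo:cri} and Remark~\ref{re:ui} the equilibrium is chaotic, with activity
\begin{equation*}
u=r\quad(\text{for }r<1),\qquad u=1+r-\sqrt{1+r^2},\qquad u=\frac r{1+r}.
\end{equation*}
At $r=1$ the second value is $2-\sqrt2$, the classical saturation throughput of an input queued switch \cite{Ka}.

\subsection{Maxwell-Boltzmann statistics with hot spots}

The following rules all have the same nonlinear process, but different equilibria.
With probability $p$, choose $j$ bins uniformly and give $k$ slots to each of them.
In any case assign the remaining slots independently and uniformly among all the bins.
The parameters depend on $L$, and $f:=jk/L\leq1$ is the fraction of slots taken by the hot spots.
We assume that
\begin{equation*}
k\to+\infty,\qquad pfk\to c\in(0,+\infty).
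\end{equation*}

\begin{teo}
\label{teo:hot}
This rule is chaotic, $\omega$ is the Poisson law with mean one and $\gamma=1+c$.
For every $r>0$ the equilibrium is chaotic if and only if $f\to0$.
\end{teo}

\begin{proof}
The expected fraction of slots taken by hot spots is $pf\to0$, so the rule is chaotic with Poisson limit.
Write $V_x=k\chi_x+P_x$, where $\chi_x$ indicates that $x$ is a hot spot.
Given the hot spots, $P_x$ is dominated by a binomial variable with parameters $L$ and $1/L$.
As $\PP(\chi_x=1)=pf/k$, we get $\EE(V_1^2)\to c+2$.

Let $\chi$ indicate that hot spots occur, and write $R(z)=\chi f(1-z/k)_++\tilde R(z)$.
Then $0\leq\tilde R\leq1$, $\Var(\tilde R(z))\to0$ for each $z$, and
\begin{equation*}
\int_{z_0}^\infty\EE\tilde R(z)\,dz\leq\frac12\EE[(P_1-z_0)_+^2]+Cpf .
\end{equation*}
Since $P_1^2$ is uniformly integrable, $\int_0^\infty\Var\tilde R\to0$.
Hence
\begin{equation*}
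\Delta_L=\frac{p(1-p)f^2k}3+o(1)=\frac{cf}3+o(1),
\end{equation*}
and Theorem~\ref{teo:cri} applies.
\end{proof}

We single out three cases.

\medskip
\emph{One hot spot at every step}: $p=1$, $j=1$, $k=\lfloor\sqrt{cL}\rfloor$.
The equilibrium is chaotic, with activity $U_{1+c}(r)$.
Only a fraction of order $L^{-1/2}$ of the traffic is diverted, yet at $r=1$ the throughput falls from $2-\sqrt2$ to $1/(1+\sqrt{(1+c)/2})$.

\medskip
\emph{Rare total collisions}: $p=c/L$, $j=1$, $k=L$.
With probability $c/L$ all the released balls go to one bin, which is the move of Bulgarian solitaire \cite{Br}.
For any number of balls this rule is within total variation distance $c/L$ of the Maxwell-Boltzmann one, so it satisfies the conditions of \cite{Ca:Po}.
Its equilibrium is not chaotic.
It is described by Theorem~\ref{teo:mai} with $a=1$ and $\Lambda=c\,\delta_{(1,0,0,\dots)}$.

\medskip
\emph{Many hot spots at once}: $k=o(L)$, $p=c/k$, $j=\lfloor L/k\rfloor$.
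Here $\EE(V_1^3)=O(k)=o(L)$, but the equilibrium is not chaotic.
The rule is chaotic at rate $1/k$, and $L/k$ may diverge as slowly as we like.
So in the first part of Theorem~\ref{teo:mai} the rate $1/L$ cannot be replaced by any slower rate.

\section{Long time behaviour of the nonlinear process}

We conclude by deciding when the nonlinear process describes the GRBB process at all times.

\begin{teo}
\label{teo:uni}
Consider chaotic consistent rules satisfying Condition~\ref{con:1} with $\gamma<+\infty$.
Assume that $Q_L(0)$ converges in probability to a deterministic law $Q(0)$ with mean $r$, and put $Q(t+1):=F(Q(t))$.
Then $\cW(Q(t),\pi_{u^*})\to0$ as $t\to+\infty$.
Furthermore
\begin{equation}
\label{eq:uni}
\sup_{t\geq0}\EE\Vert Q_L(t)-Q(t)\Vert\to0
\end{equation}
if and only if $\gamma=\sigma$.
\end{teo}

\begin{proof}
We first show that the orbit of $Q(0)$ is relatively compact for $\cW$.
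By \eqref{eq:W} it is enough to do so for a dense set of initial laws, so let $q$ have support in $[0,J]$, $J\geq1$, and $q(\{0\})>0$.
If $\sigma=0$ the support stays in $[0,J]$.
If $\sigma>0$ then $\omega(\{0\})>0$.
Considering $J$ steps without arrivals we get $1-u\geq\pi_u([0,J])\,\omega(\{0\})^J$.
So $\pi_u$ stochastically dominates $q$ when $u$ is close to $1$.
Since $F$ is monotone, $\pi_u$ dominates the whole orbit of $q$, and it has finite mean.

The time averages of $\delta_{Q(t)}$ thus have an $F$-invariant limit point, carried by laws with mean $r$.
By Lemma~\ref{le:loc} it is the Dirac mass at $\pi_{u^*}$.
As $\cW(Q(t),\pi_{u^*})$ is non-increasing, it tends to $0$.

Assume $\gamma=\sigma$.
By Theorem~\ref{teo:cri} and Remark~\ref{re:ui}, $Q_L\to\pi_{u^*}$.
By Lemma~\ref{le:one}, $Q_L(t)\to Q(t)$ for each fixed $t$.
The means converge, so both limits hold in expected $\cW$ distance.
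At a time $t_0$ take a configuration with law $\nu_L$, relabel its bins so as to match $\eta(t_0)$ optimally, and use the coupling of Lemma~\ref{le:cou}.
Relabelling does not change the law of the empirical process, so for $t\geq t_0$
\begin{equation*}
\EE\cW(Q_L(t),\pi_{u^*})\leq\EE\cW(Q_L(t_0),\pi_{u^*})+2\EE\cW(Q_L,\pi_{u^*}).
\end{equation*}
On $\integer_+$ the distance $\cW$ dominates total variation.
Letting $L\to+\infty$ and then $t_0\to+\infty$ we obtain \eqref{eq:uni}.

Conversely assume \eqref{eq:uni}.
For each $L$ the time averages of the laws of $\eta(t)$ converge to an invariant measure $\nu_L$, and under these measures $Q_L\to\pi_{u^*}$.
By Theorem~\ref{teo:cri} we have $U_\sigma(r)=U_\gamma(r)$, that is $\gamma=\sigma$.
\end{proof}

\end{document}
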